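# The Price of Saturation in Cyclic Proofs for LTL: A Size Hierarchy for Linear Nested Sequents

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the cyclic linear nested sequent calculus of Lyon and Zenger for linear temporal logic (LTL), cycles may only be closed between *saturated* sequents, whose complex formulae all lie in the last component. We determine what this requirement costs. We add a shift rule, which weakens a sequent and discards leading components, and define the *degree* of a cyclic proof as the largest number of components with complex formulae in a companion. Cut-free proofs of every degree unravel into the original non-wellfounded calculus, and the original cyclic proofs become proofs of degree at most one. For each fixed $k\ge1$, we give sequents with $O(n)$ subformulae that have cut-free proofs of degree $k+1$ and polynomial size, while proofs of degree $k$ need size $2^{2^{\Omega(n)}}$, even with analytic and propositional cuts. This is optimal up to the constant in the top exponent, and it is a case of a tight trade-off between size and degree. On one family, the least size of a cut-free proof is polynomial without saturation, singly exponential if the unraveling must satisfy the saturation recurrence property, and doubly exponential in the original cyclic calculus.

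## 1 Introduction

A cyclic proof describes a non-wellfounded proof by a finite tree in which some leaves, the *buds*, are linked to earlier nodes, their *companions*. For Gentzen sequents, a bud can simply be required to equal its companion. Linear nested sequents (LNSs) [8] grow along branches, so one has to decide which part of a sequent must recur.

Lyon and Zenger [10] settle this for LTL by means of saturation, which they use twice. They first prove completeness for non-wellfounded proofs with the *saturation recurrence property* (SRP), which says that every infinite branch contains infinitely many saturated LNSs. They then close cycles between saturated LNSs with equal end components. No valid sequent is lost in this way, so a more liberal cycle condition cannot prove more. It may, however, give smaller proofs. We ask how much smaller, and whether some fixed number of unsaturated components would give all the savings.

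Our first contribution is a family of sequents $\mathcal S_{K,d}$, for $K\ge2$ and $d\ge1$, that answers both questions. The sequent $\mathcal S_{K,d}$ has $O(K^2d)$ subformulae. Once a shift rule is available, it has a cut-free cyclic proof of size $(Kd)^{O(1)}$ whose only companion has $K$ unsaturated components. We call this number the *degree* of the companion.

Our second contribution is to determine the cost of every smaller degree. For $1\le k<K$ and $\ell=(\lceil K/k\rceil-1)d$, we obtain the following bounds on the least size of a proof of $\mathcal S_{K,d}$.

| Requirement | Lower bound | Upper bound |
|---|---|---|
| Every cycle meets an LNS of degree $\le k$ | $2^{\ell-K+1}/\ell$ | $2^{\ell}(Kd)^{O(1)}$ |
| Every companion has degree $\le k$ | $2^{2^{\ell-K-1}/\ell}$ | $2^{2^{\ell}+\ell}(Kd)^{O(1)}$ |

The upper bounds are cut-free. The lower bounds allow weakening, cuts on subformulae, and cuts on arbitrary propositional formulae. The first lower bound holds for proofs of any graph shape, and the second for trees with back-links. Taking $K=k+1$ separates every two consecutive degrees by a double exponential. Taking $K=2$ shows that each of the two uses of saturation in [10] can cost one exponential.

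**Related Systems and Techniques.** Cyclic Gentzen calculi for LTL were given by Brünnler and Lange [1], and focusing goes back to the games of Lange and Stirling [6]. The shift rule is not a new idea. It internalizes the Shifting Lemma of [10], and it is the linear analogue of weakening with label substitution in labeled systems [2] and of Lyon's loops given by homomorphisms of nested sequents [9]. We know of no earlier comparison of multisequent cycle conditions by proof size.

Unsaturated components resemble the heads of a one-way automaton, for which Yao and Rivest proved a strict hierarchy [13]. Induction hypotheses spanning several time points are also familiar from $k$-induction (see [5]). Our proofs use neither line of work. The final step of our doubly exponential bound adapts the cycle rank method of Eggan [3] and McNaughton [11], which Gruber and Holzer turned into size bounds for regular expressions [4]. The main new ingredients are the sequents themselves and the Memory Lemma (Lemma 4.5).

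**Outline of Paper.** Section 2 recalls the calculi of [10]. Section 3 introduces shift proofs and relates them to these calculi. Section 4 proves the trade-off, and Section 5 lists open problems.

## 2 Logical Preliminaries: LTL and Linear Nested Sequents

Formulae over a denumerable set $\mathsf{Atm}$ of atoms are given by
$$A,B::=p\mid\bot\mid A\to B\mid \mathtt XA\mid A\,\mathtt U\,B,$$
and $\neg A:=A\to\bot$. A formula is *complex* if it is neither an atom nor $\bot$, and *propositional* if it contains neither $\mathtt X$ nor $\mathtt U$.

A *state sequence* is a sequence $\sigma=(\sigma_0,\sigma_1,\dots)$ of sets of atoms. An atom $p$ is true at time $i$ iff $p\in\sigma_i$, and $\mathtt XA$ is true at $i$ iff $A$ is true at $i+1$. The formula $A\,\mathtt U\,B$ is true at $i$ iff $B$ is true at some $j\ge i$ and $A$ is true throughout $[i,j)$.

An *LNS* of length $\|\mathcal G\|=n+1$ is an expression
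$$\mathcal G=\Gamma_0\vdash\Delta_0\ /\!/\cdots/\!/\ \Gamma_n\vdash\Delta_n$$
with finite sets $\Gamma_i,\Delta_i$. Its *end component* is $\Gamma_n\vdash\Delta_n$, and the other components are *interior*. A *Gentzen sequent* is an LNS of length one.

We write $\mathsf L_iA$ for an *occurrence* of $A$ in $\Gamma_i$ and $\mathsf R_iA$ for one in $\Delta_i$. At most one occurrence, of the form $\mathsf L_i(A\,\mathtt U\,B)$, is annotated as being *in focus*. If there is one, $\mathcal G$ is *focused*. A state sequence *falsifies* $\mathcal G$ if $A$ is true at $i$ for each $\mathsf L_iA$ and false at $i$ for each $\mathsf R_iA$. If no state sequence does so, $\mathcal G$ is *valid*.

An LNS is *initial* if it contains some $\mathsf L_i\bot$, or both $\mathsf L_ip$ and $\mathsf R_ip$. Read bottom-up, the logical rules add the following occurrences.

| Principal occurrence | Left or only premise | Right premise |
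|---|---|---|
| $\mathsf R_i(A\to B)$ | $\mathsf L_iA,\ \mathsf R_iB$ | |
| $\mathsf L_i(A\to B)$ | $\mathsf L_iB$ | $\mathsf R_iA$ |
| $\mathsf L_i\mathtt XA$ | $\mathsf L_{i+1}A$ | |
| $\mathsf R_i\mathtt XA$ | $\mathsf R_{i+1}A$ | |
| $\mathsf L_i(A\,\mathtt U\,B)$ | $\mathsf L_iB$ | $\mathsf L_iA,\ \mathsf L_{i+1}(A\,\mathtt U\,B)$ |
| $\mathsf R_i(A\,\mathtt U\,B)$ | $\mathsf R_iA,\ \mathsf R_iB$ | $\mathsf R_iB,\ \mathsf R_{i+1}(A\,\mathtt U\,B)$ |

A component is appended when needed. An unfocused principal occurrence may be kept or deleted, and to *decompose* an occurrence is to apply its rule and delete it. A focused principal occurrence is always deleted, and the focus passes to $\mathsf L_{i+1}(A\,\mathtt U\,B)$ in the right premise. Moving to that premise is a *progress step*. Two *focusing rules* remove the focus and place it in an unfocused LNS.

An infinite path is *progressing* if it has a suffix on which all LNSs are focused and which contains infinitely many progress steps. An *$\mathsf{LNS}^\infty$-proof* is a possibly infinite derivation whose leaves are initial and whose infinite branches are progressing. An LNS is *saturated* if it is not initial and has no complex formula in an interior component. A derivation has the *SRP* if each infinite branch contains infinitely many saturated LNSs.

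An *$\mathsf{LNS}^{\mathsf{cyc}}$-proof* is a finite derivation in which each leaf is initial or is a bud, with a shorter companion strictly below it. The bud and its companion must be saturated and have equal end components. The path between them must be focused throughout and contain a progress step.

The *size* of a finite proof is its number of nodes.

## 3 Shift Proofs

To replay the inferences above a companion at its bud, it is enough that the companion reappears inside the bud, moved to the right. We express this by a rule.

**Definition 3.1.** For $s\ge0$, write $\mathcal H\sqsubseteq_s\mathcal G$ if:

1. $s+\|\mathcal H\|\le\|\mathcal G\|$;
2. every occurrence in $\mathcal H$, with its index raised by $s$, is an occurrence in $\mathcal G$ with the same annotation;
3. $\mathcal H$ is focused whenever $\mathcal G$ is.

The *shift rule* $\mathsf{sh}_s$ infers $\mathcal G$ from any $\mathcal H\sqsubseteq_s\mathcal G$. The two premises of a *cut* on $A$ add $\mathsf L_iA$ and $\mathsf R_iA$, respectively, to its conclusion.

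In particular, $\mathsf{sh}_0$ is weakening.

**Definition 3.2.** A *graph proof* is a finite directed graph labeled by LNSs, with a root from which every node is reachable, in which every infinite path is progressing. Each node is one of the following:

- an initial leaf;
- the conclusion of a logical, focusing, shift or cut inference, whose premises label its successors;
- the source of a *link* to a single successor with the same label.

A *shift proof* is a graph proof consisting of a tree together with links from leaves (*buds*) to nodes strictly below them (*companions*). A graph proof has *restricted cuts* if every cut formula is propositional or is a subformula of the root.

**Definition 3.3.** The *degree* of an LNS is the number of its components that contain a complex formula. The *degree* of a shift proof is the largest degree of a companion, or $0$ if there is none. A graph proof is *$k$-recurrent* if every cycle contains a node of degree at most $k$.

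**Lemma 3.4.** *In a finite tree with links from buds to companions, the following hold.*

1. *The only edge entering the subtree at a node $v$ from outside is the edge from the parent of $v$.*
2. *A strongly connected set of nodes that contains a cycle lies in the subtree at one of its members, and this member is a companion.*
3. *Every simple cycle consists of one link and the tree path from its companion to its bud.*

*Proof.* For (1), a bud lies in every subtree that contains its companion. For (2), take a member $v$ closest to the root. Its parent is not in the set, so by (1) the whole set lies in the subtree at $v$. An edge into $v$ from within the set is therefore a link. For (3), apply (2) to the cycle, which then contains a link from a bud $b$ to $v$. By (1), any path from $v$ to $b$ uses every edge of the tree path from $v$ to $b$. A simple cycle can contain no further edges. ∎

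An infinite path eventually uses only edges that it uses infinitely often, and each of these lies on a simple cycle of such edges. Hence the progress condition for a shift proof holds whenever each path from a companion to its bud is focused throughout and contains a progress step.

### 3.1 Soundness, Unraveling and Completeness

**Lemma 3.5 (Soundness).** *Every LNS in a graph proof is valid.*

*Proof.* Suppose that $\sigma$ falsifies a node. The node is not initial, and some successor is falsified by $\sigma$, or by $(\sigma_s,\sigma_{s+1},\dots)$ in the case of $\mathsf{sh}_s$. When $\mathsf L_i(A\,\mathtt U\,B)$ is principal, choose the left premise if $B$ is true at $i$. This produces an infinite path, which is progressing.

On a focused suffix of this path, let $\mathsf L_i(A\,\mathtt U\,B)$ be the current focus. Consider the least $m$ such that $B$ is true at $i+m$ in the current state sequence. This number decreases at each progress step and is otherwise unchanged, which is impossible. ∎

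**Theorem 3.6 (Unraveling).** *Every cut-free graph proof unravels into an $\mathsf{LNS}^\infty$-proof of its root. If the unraveling has the SRP, then the graph proof is $1$-recurrent.*

*Proof.* Follow all paths from the root, maintaining an LNS $\mathcal G'$ and an offset $t$ such that the current label $\mathcal G$ satisfies $\mathcal G\sqsubseteq_t\mathcal G'$. Initially $\mathcal G'$ is the root and $t=0$. At a link, do nothing. At $\mathsf{sh}_s$, add $s$ to $t$. Apply every other inference to $\mathcal G'$, with the principal index raised by $t$. Each step preserves the invariant.

The inferences applied to $\mathcal G'$ form a derivation, which we call the *unraveling*. The construction never stalls, since every infinite path has infinitely many progress steps. Initial labels give initial LNSs, and progressing paths give progressing branches, so the unraveling is a proof.

Going around a cycle forever yields an infinite branch. Under the SRP, some label on the cycle therefore embeds into a saturated LNS, and so has degree at most one. ∎

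**Theorem 3.7.** *Every $\mathsf{LNS}^{\mathsf{cyc}}$-proof can be transformed into a cut-free shift proof of the same LNS, of degree at most one, with the same numbers of buds and companions.*

*Proof.* The interior components of a saturated node never change above that node, because they contain no complex formula and no rule moves a formula to the left. They also never make an LNS initial.

Working upward, split each bud and each companion into the conclusion and premise of a shift that keeps only the end component. Delete the discarded components from all LNSs above. The premises obtained from a bud and its companion are equal Gentzen sequents, and we link them. Focus and progress steps are unaffected. ∎

The next bound limits the possible gap between two degrees. Its proof is the standard search with a rotating focus (cf. [1, 6]).

**Theorem 3.8.** *Every valid Gentzen sequent with $n$ distinct subformulae has an $\mathsf{LNS}^{\mathsf{cyc}}$-proof of size $2^{2^{O(n)}}$.*

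*Proof.* Keep a pointer into a cyclic list of the until-subformulae, and build a derivation in rounds. A round starts at a saturated LNS, say with end component $i$. If the LNS is unfocused, move the pointer one place, and focus the indicated formula if it lies in $\Gamma_i$. Then decompose the complex formulae of component $i$ in a fixed order, longest first. A branch stops at an initial LNS, or after a round that appends no component. Each round has height $O(n)$.

Suppose that some branch neither ends in an initial LNS nor is progressing. We claim that whenever $\mathsf L_i(A\,\mathtt U\,B)$ appears on it, so does $\mathsf L_jB$ for some $j\ge i$. Otherwise the branch is infinite, and $A\,\mathtt U\,B$ is in the antecedent at the start of every later round. If infinitely many rounds started unfocused, the pointer would reach this formula, which would then keep the focus forever. So almost all rounds start focused. Almost all rounds then keep the focus and contain a progress step, a contradiction.

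Let $\sigma_i$ consist of the atoms $p$ such that $\mathsf L_ip$ appears on the branch. Using the claim, induction on $A$ shows that $A$ is true at $i$ if $\mathsf L_iA$ appears on the branch, and false at $i$ if $\mathsf R_iA$ does. Thus $\sigma$ falsifies the root, which is impossible. So the derivation is an $\mathsf{LNS}^\infty$-proof.

A round depends only on the end component and the pointer at its start, and this pair has $2^{O(n)}$ values. Prune each branch at the first repetition of the pair. Repeating the intervening segment forever gives an infinite branch, so the segment is focused throughout and contains a progress step. The result is an $\mathsf{LNS}^{\mathsf{cyc}}$-proof of height $2^{O(n)}$. ∎

## 4 The Trade-off between Size and Degree

Fix $K\ge2$ and $d\ge1$, and put $T:=(K-1)d$. For $0\le j<K$, define
$$A_j:=\mathtt X^{jd}p_0\to\mathtt X^{jd}p_K,\qquad C_j:=\mathtt X^{jd}p_j\to\mathtt X^{jd}p_{j+1},$$
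$$B_j:=\neg(C_j\to A_j),\qquad E_j:=A_j\,\mathtt U\,B_j.$$
We study the Gentzen sequent
$$\mathcal S_{K,d}:=\quad E_0,\dots,E_{K-1},\ p_K,\mathtt Xp_K,\dots,\mathtt X^{T-1}p_K\ \vdash$$
which has $O(K^2d)$ distinct subformulae.

The formula $E_j$ says that $p_0\to p_K$ fails at some time $t\ge jd$, and that $p_j\to p_{j+1}$ holds at the first such time. Since $p_K$ holds before time $T$, this first time is the same for all $j$. The $K$ implications then yield $p_0\to p_K$ at that time, so $\mathcal S_{K,d}$ is valid.

A short proof unfolds the $E_j$ so that they all refer to the same time, which puts them in $K$ different components. If two of them share a component, they refer to different times, and the proof must remember why $p_0\to p_K$ holds in between.

**Definition 4.1.** The *delay* of $\mathtt X^ep$ is $e$. The delay of a propositional formula is $0$. The delay of $A_j$, $C_j$, $C_j\to A_j$, $B_j$ and $E_j$ is $jd$. The *target* of an occurrence is its component index plus the delay of its formula.

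These cases cover all formulae in a proof of $\mathcal S_{K,d}$ with restricted cuts. Only the $E_j$ contain $\mathtt U$, and the truth of any other occurrence depends only on the state at its target.

Throughout this section, $1\le k<K$ and
$$g:=\lceil K/k\rceil,\qquad \ell:=(g-1)d.$$
Note that $1\le\ell\le T$ and $k(g-1)\le K-1$.

### 4.1 Upper Bounds

A *witness* for time $t$ is an occurrence with target $t$ of the form $\mathsf L_iA_j$, $\mathsf R_i\mathtt X^ep_0$ or $\mathsf L_i\mathtt X^ep_K$. Decomposing a witness leaves a witness for the same time in each premise.

Call an LNS *aligned* if:

- it contains each $E_j$ exactly once, in an antecedent, say with target $t_j$;
- $\max_jt_j-\min_jt_j\le T+1$;
- it contains a witness for each $t$ with $\min_jt_j\le t<\max_jt_j$.

The sequent $\mathcal S_{K,d}$ is aligned.

**Lemma 4.2.** *If $E_j$ is decomposed in an aligned LNS, then the left premise has a finite cut-free proof of size $O(KT^2)$. The right premise is aligned, provided that the targets of the $E_i$ in it differ by at most $T+1$.*

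*Proof.* The right premise raises $t_j$ by one and adds a witness for its old value. This gives the second claim. For the first, we use two observations.

(a) An LNS containing an antecedent $B_i$ with target $t$ and a witness for $t$ has a proof of size $O(T)$. Indeed, decomposing $B_i$ yields an antecedent $C_i$ together with $\mathsf L_tp_0$ and $\mathsf R_tp_K$. Decomposing the witness yields $\mathsf R_tp_0$ or $\mathsf L_tp_K$.

(b) An LNS containing every $B_i$ in an antecedent with target $t$ has a proof of size $O(KT)$. Decompose the $B_i$ as in (a), and then decompose $C_0,\dots,C_{K-1}$ in order. At $C_i$, the branch with $\mathsf R_tp_i$ closes and the other obtains $\mathsf L_tp_{i+1}$. The last branch closes on $p_K$.

The left premise contains $B_j$ with target $t=t_j$. If $t<\max_it_i$, apply (a). Otherwise, treat each other $E_i$ in turn, decomposing it repeatedly until its target passes $t$. Left premises in which $B_i$ has target below $t$ close by (a). So does the last right premise, which contains a witness for $t$. The last left premise contains $B_i$ with target $t$, and there we continue with the next $i$. At the end, apply (b). ∎

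To *advance* $E_j$ is to decompose it, close the left premise by Lemma 4.2, and continue with the right premise.

**Theorem 4.3.** *The sequent $\mathcal S_{K,d}$ has cut-free shift proofs of each of the following kinds:*

1. *of degree $K$ and size $(Kd)^{O(1)}$, with a single bud;*
2. *$k$-recurrent and of size $2^\ell(Kd)^{O(1)}$;*
3. *of degree at most $k$ and size $2^{2^\ell+\ell}(Kd)^{O(1)}$;*
4. *of size $2^{O(KT)}$, with an unraveling that has the SRP.*

*Proof.* Let $\mathcal Q$ be the LNS of length $T+1$ whose only occurrences are $\mathsf L_{T-jd}E_j$ for $j<K$, with $E_0$ in focus. We reach $\mathcal Q$ from $\mathcal S_{K,d}$ by focusing $E_0$, advancing every $E_j$ to target $T$, and applying $\mathsf{sh}_0$. Every cycle constructed below keeps $E_0$ in focus and advances it, so the progress condition holds.

(1) Starting from $\mathcal Q$, advance each $E_j$ once and apply $\mathsf{sh}_1$. The result is $\mathcal Q$ again, and we add a link.

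(2) For $u=u_0\cdots u_{\ell-1}\in\{0,1\}^\ell$, let $\mathcal Q_u$ be the LNS of length $T+\ell$ consisting of:

- each $E_j$ in an antecedent with target $T+(j\bmod g)d$, with $E_0$ in focus;
- for each $i<\ell$, the occurrence $\mathsf R_{T+i}p_0$ if $u_i=0$, and $\mathsf L_{T+i}p_K$ if $u_i=1$.

This LNS is aligned. Since $E_j$ lies in component $T-g\lfloor j/g\rfloor d$, its degree is $\lceil K/g\rceil\le k$.

From $\mathcal Q$, advance the $E_j$ to these targets. This leaves copies of $A_{g-1}$ with targets $T,\dots,T+\ell-1$. Decompose them to atoms and apply $\mathsf{sh}_0$. We obtain $2^\ell$ branches, one ending in each $\mathcal Q_u$. On each branch, advance all $E_j$ to target $T+\ell$, apply $\mathsf{sh}_\ell$, and link back to $\mathcal Q$.

(3) Reach the $\mathcal Q_u$ as in (2). From $\mathcal Q_u$, advance each $E_j$ once, decompose the new copy of $A_{g-1}$ to atoms, and apply $\mathsf{sh}_1$. This copy has target $T+\ell$, so we obtain the two LNSs $\mathcal Q_{u_1\cdots u_{\ell-1}b}$ with $b\in\{0,1\}$. Iterate until a word repeats on the branch, and then add a link. Each branch has at most $2^\ell$ iterations, which gives the size bound.

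(4) On the way to $\mathcal Q$, decompose all until-free formulae to atoms before applying $\mathsf{sh}_0$. Above each resulting copy of $\mathcal Q$, proceed in two stages. First, advance each $E_j$ exactly $jd$ times, so that all of them lie in the end component $T$, and decompose until no interior component contains a complex formula. Second, advance all $E_j$ to target $2T$, decompose all until-free formulae to atoms, apply $\mathsf{sh}_T$, and link back.

At most $2KT$ copies of the $A_j$ are decomposed on the way to a bud, so the size is $2^{O(KT)}$. Every shift discards only atoms and retains the end component. Moreover, the only atomic occurrences along infinite paths are $p_0$ in consequents and $p_K$ in antecedents, and $\bot$ does not occur there. Hence, in the unraveling, the LNS reached after each first stage is saturated. ∎

### 4.2 Lower Bounds

Fix a graph proof of $\mathcal S_{K,d}$ with restricted cuts. We follow the paths on which every $E_j$ is postponed forever. Such paths are guided by infinite binary words.

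For $x\in\{0,1\}^{\mathbb N}$, let $\sigma^x_t:=\mathsf{Atm}$ if $x_t=1$ and $\sigma^x_t:=\emptyset$ otherwise. Every $A_j$ is true at all times in $\sigma^x$. We say that $x$ *fits* an LNS if:

- no $E_j$ occurs in a consequent;
- in $\sigma^x$, every until-free antecedent occurrence is true and every until-free consequent occurrence is false.

Write $x^{\ge t}$ for $x_tx_{t+1}\cdots$. Given an infinite path $v_0v_1\cdots$, not necessarily from the root, let $s_n$ be the sum of the subscripts of the shifts passed before reaching $v_n$. The path is a *run on $x$* if $x^{\ge s_n}$ fits $v_n$ for all $n$. Its tail from $v_n$ is then a run on $x^{\ge s_n}$. For a set $V$ of nodes, let $W(V)$ be the set of words with a run that stays in $V$.

**Lemma 4.4.**

1. *Every word $1^Tx$ has a run from the root.*
2. *In every run, $s_n$ tends to infinity with bounded increments.*
3. *If every prefix of $x$ is a prefix of some word in $W(V)$, then $x\in W(V)$.*

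*Proof.* (1) The word fits the root, and no word fits an initial LNS. It remains to find a fitting successor at each node. If $E_j$ is principal in a logical rule, it lies in an antecedent, and we take the right premise. At a cut on $E_j$, we take the premise with $E_j$ in the antecedent. At any other logical rule or cut, we follow the truth values in $\sigma^x$. Links and focusing rules preserve fitting, and at $\mathsf{sh}_s$ we delete $s$ letters from the word.

(2) The increments are bounded because the proof is finite. On a focused suffix, the index of the focus plus $s_n$ never decreases, and it grows at each progress step. The index itself is bounded.

(3) Whether a word satisfies the fitting conditions along a path of length $n$ depends only on a prefix of the word, of length bounded in terms of $n$. So $x$ satisfies them along arbitrarily long paths in $V$, and Kőnig's lemma gives a run. ∎

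The following lemma is the core of the argument. It shows that a node of low degree determines all but $K-1$ of some $\ell$ consecutive bits.

**Lemma 4.5 (Memory Lemma).** *For every node $v$ of degree at most $k$, there is a set $F_v\subseteq\{0,1\}^\ell$ with $|F_v|\le2^{K-1}$ such that every word fitting $v$ has a factor in $F_v$.*

*Proof.* We may assume that some word $x$ fits the label $\mathcal G$ of $v$. Let $Z$ be the finite set of targets of the until-free occurrences in $\mathcal G$ other than $\bot$. We claim that $Z$ contains $\ell$ consecutive numbers.

Suppose not. Enumerate $\mathbb N\setminus Z$ as $z_0<z_1<\cdots$ and put $z_{-1}:=-1$. The intervals $I_n:=(z_{n-1},z_n]$ partition $\mathbb N$, and each has at most $\ell$ elements.

For every $n$, there is an index $j(n)<K$ such that no occurrence of $E_{j(n)}$ has its target in $I_n$. Otherwise, choose such an occurrence for each of the $K$ indices. They lie in at most $k$ components, so $g$ of them share a component. Two of these have targets at least $(g-1)d=\ell$ apart, which is impossible within $I_n$.

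Define a state sequence by
$$\sigma_t:=\sigma^x_t\quad(t\in Z),\qquad \sigma_{z_n}:=\{p_0,\dots,p_{j(n)}\}.$$
All until-free occurrences in $\mathcal G$ have the same truth values in $\sigma$ as in $\sigma^x$. Now consider an occurrence of $E_j$ with target $t\in I_n$, so that $j\ne j(n)$. The implication $p_0\to p_K$ holds throughout $[t,z_n)\subseteq Z$. At $z_n$ it fails, while $p_j\to p_{j+1}$ holds. Hence this occurrence of $E_j$ is true. Since it lies in an antecedent, $\sigma$ falsifies $\mathcal G$, contradicting Lemma 3.5. This proves the claim.

Let $I\subseteq Z$ be an interval with $\ell=(g-1)d$ elements. Apart from $\bot$ and the formulae $\mathtt X^ep$ with $e\ge0$, every formula in $\mathcal G$ is complex and has a delay divisible by $d$. The targets of these occurrences therefore lie in at most $k$ residue classes modulo $d$, which contain at most $k(g-1)\le K-1$ elements of $I$.

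Every other $t\in I$ is the target of an occurrence of some $\mathtt X^ep$. The side on which it occurs determines $y_t$ for every word $y$ fitting $\mathcal G$. So fitting words have at most $2^{K-1}$ different restrictions to $I$, and we let $F_v$ be the set of these restrictions. ∎

**Theorem 4.6.** *Every $k$-recurrent graph proof of $\mathcal S_{K,d}$ with restricted cuts has at least $2^{\ell-K+1}/\ell$ nodes.*

*Proof.* We use the usual count of rotations (cf. [12]). Let $F$ be the union of the sets $F_v$ over all nodes of degree at most $k$, and let $u\in\{0,1\}^\ell$. A run on $1^Tuuu\cdots$ visits such nodes infinitely often. In particular, it visits one when $s_n\ge T$, so some rotation of $u$ belongs to $F$. Hence $|F|\ge2^\ell/\ell$, while each node contributes at most $2^{K-1}$ words. ∎

For shift proofs, we will remove companions one at a time. Each removal halves the number of companions under consideration but forbids only $2^{K-1}$ factors.

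The *de Bruijn graph* has vertex set $\{0,1\}^\ell$ and an edge from $au$ to $ub$ for all bits $a,b$ and all $u\in\{0,1\}^{\ell-1}$. Infinite words correspond to its infinite walks. Call $F\subseteq\{0,1\}^\ell$ *small* if $|F|<2^\ell/(4\ell)$. We write SCC for strongly connected component. The next lemma is a standard routing argument.

**Lemma 4.7.** *If $F$ is small, then the de Bruijn graph with $F$ deleted has an SCC $D(F)$ with more than $2^{\ell-1}$ vertices. If $F\subseteq F'$ are both small, then $D(F')\subseteq D(F)$.*

*Proof.* Choose $u,w\in\{0,1\}^\ell$ independently and uniformly. The cyclic word $uw$ has $2\ell$ factors of length $\ell$, each uniformly distributed. With probability greater than $1/2$, none of them lies in $F$, and they then form a closed walk through $u$ and $w$ that avoids $F$. So some $u$ shares an SCC with more than half of all $w$. The second claim follows because $D(F')$ and $D(F)$ must intersect. ∎

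For small $F$, let $Y(F)$ be the set of infinite words whose factors of length $\ell$ all lie in $D(F)$. It is nonempty, since $D(F)$ is strongly connected and has at least two vertices. A set $V$ of nodes *carries* $F$ if every word in $Y(F)$ has a suffix in $W(V)$. Such a set necessarily contains a cycle.

**Lemma 4.8.** *If $V$ carries $F$, then so does some SCC of the subgraph induced on $V$.*

*Proof.* Since $D(F)$ is strongly connected, some $z\in Y(F)$ contains every finite prefix of every word in $Y(F)$ infinitely often. Every suffix of $z$ has the same property. Some suffix has a run in $V$, and this run eventually stays in one SCC $V'$. Replacing $z$ by a suffix, we may assume that $z$ has a run in $V'$. Let $M$ bound the increments of its offsets $s_n$.

Let $x\in Y(F)$ and $m>M$. The word $x_0\cdots x_m$ occurs in $z$ at some position $a$. By Lemma 4.4(2), there are $n$ and $0\le e\le M$ with $s_n=a+e$. The word $z^{\ge s_n}$ lies in $W(V')$ and begins with $x_e\cdots x_m$. One value of $e$ arises for infinitely many $m$, and for this value Lemma 4.4(3) gives $x^{\ge e}\in W(V')$. ∎

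**Lemma 4.9.** *In a shift proof, let $V$ be a strongly connected set that contains a cycle and exactly $n$ companions. Then $V$ contains a companion $v$ such that every strongly connected $V'\subseteq V\setminus\{v\}$ with a cycle contains at most $n/2$ companions.*

*Proof.* Consider the companions in $V$ whose subtrees contain more than $n/2$ of the companions in $V$. There is one by Lemma 3.4(2). Choose $v$ among them farthest from the root.

By Lemma 3.4(1), the set $V'$ is either disjoint from the subtree at $v$ or contained in it. In the first case, it has fewer than $n/2$ companions. In the second case, Lemma 3.4(2) places it in the subtree at a companion $v'\in V'$ strictly above $v$, and the choice of $v$ gives the bound. ∎

**Theorem 4.10.** *Every shift proof of $\mathcal S_{K,d}$ with restricted cuts and degree at most $k$ has at least*
$$2^{\,2^{\ell-K-1}/\ell}$$
*buds and companions in total.*

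*Proof.* Let $m\ge0$ be the largest integer strictly below $2^{\ell-K-1}/\ell$. Then every set of at most $m2^{K-1}$ words is small. For $0\le i\le m$, we construct a set $F_i$ with $|F_i|\le i2^{K-1}$ and a strongly connected set $V_i$ that carries it. Each $V_{i+1}$ will contain at most half as many companions as $V_i$.

Put $F_0:=\emptyset$. By Lemma 4.4(1) and (2), the set of all nodes carries $F_0$. Lemma 4.8 supplies $V_0$.

Given $V_i$ and $F_i$ with $i<m$, choose a companion $v\in V_i$ by Lemma 4.9. It has degree at most $k$, so we can put $F_{i+1}:=F_i\cup F_v$. Let $x\in Y(F_{i+1})$. By Lemma 4.7, we have $x\in Y(F_i)$, so some suffix of $x$ has a run in $V_i$. As $x$ has no factor in $F_v$, the Memory Lemma shows that this run never visits $v$. Thus $V_i\setminus\{v\}$ carries $F_{i+1}$. Lemma 4.8 supplies $V_{i+1}\subseteq V_i\setminus\{v\}$, and Lemma 4.9 bounds its number of companions.

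The set $V_m$ contains a cycle and hence a companion. So the proof has at least $2^m$ companions, and at least as many buds. Finally, $m+1\ge2^{\ell-K-1}/\ell$. ∎

Theorems 4.3, 4.6 and 4.10 together give the trade-off.

**Corollary 4.11 (Trade-off).** *Fix $1\le k<K$ and let $d\to\infty$. The least size of a $k$-recurrent graph proof of $\mathcal S_{K,d}$, and the least size of a shift proof of degree at most $k$, are respectively*
$$2^{(\lceil K/k\rceil-1)d\,\pm\,O(\log d)}\qquad\text{and}\qquad 2^{2^{(\lceil K/k\rceil-1)d\,\pm\,O(\log d)}}.$$
*This holds both for cut-free proofs and for proofs with restricted cuts.*

For $K=k+1$ we have $\ell=d$, which separates consecutive degrees.

**Corollary 4.12 (Hierarchy).** *Fix $k\ge1$. The sequent $\mathcal S_{k+1,d}$ has $O(d)$ subformulae and a cut-free shift proof of degree $k+1$ and size $d^{O(1)}$. Each of its shift proofs with restricted cuts and degree at most $k$ has size at least $2^{2^{d-k-2}/d}$.*

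By Theorems 3.7 and 3.8, every valid Gentzen sequent with $O(d)$ subformulae has a shift proof of degree at most one and size $2^{2^{O(d)}}$, as the transformation of Theorem 3.7 at most doubles the size. The lower bound is therefore optimal up to the constant in the top exponent.

Lastly, take $K=2$ and $k=1$, so that $T=\ell=d$.

**Corollary 4.13 (Price of Saturation).** *The following hold for $\mathcal S_{2,d}$.*

1. *It has an $\mathsf{LNS}^\infty$-proof that is the unraveling of a cut-free shift proof of size $d^{O(1)}$.*
2. *The least size of a cut-free graph proof whose unraveling has the SRP is $2^{\Theta(d)}$. The same holds for shift proofs.*
3. *The least size of an $\mathsf{LNS}^{\mathsf{cyc}}$-proof is $2^{2^{\Theta(d)}}$.*

*Proof.* Item (1) follows from Theorems 4.3(1) and 3.6. In item (2), the upper bound is Theorem 4.3(4), and the lower bound follows from Theorems 3.6 and 4.6. In item (3), the upper bound is Theorem 3.8, and the lower bound follows from Theorems 3.7 and 4.10. ∎

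## 5 Concluding Remarks

Relaxing the cycle condition of [10] can shorten proofs doubly exponentially, and no fixed bound on the number of unsaturated components achieves all of these savings.

Three questions remain open. First, our lower bounds do not cover arbitrary cuts. The Memory Lemma needs the restriction, since a formula $\mathtt X^e(p_0\to p_K)$ could record the required information without fixing a bit. It would be useful to know which classes of cut formulae collapse the hierarchy. Second, our sequents use the left argument of until, and we do not know whether the hierarchy persists when the only temporal operators are next, eventually and henceforth. Third, degree also makes sense for nested and labeled sequents, and one may ask whether loops such as those of [9] exhibit a similar trade-off.

## References

1. K. Brünnler and M. Lange. Cut-free sequent systems for temporal logic. *Journal of Logic and Algebraic Programming* 76(2), 2008.
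2. S. Docherty and R. N. S. Rowe. A non-wellfounded, labelled proof system for propositional dynamic logic. *TABLEAUX*, 2019.
3. L. C. Eggan. Transition graphs and the star-height of regular events. *Michigan Mathematical Journal* 10(4), 1963.
4. H. Gruber and M. Holzer. Finite automata, digraph connectivity, and regular expression size. *ICALP*, 2008.
5. D. Jovanović and B. Dutertre. Property-directed k-induction. *FMCAD*, 2016.
6. M. Lange and C. Stirling. Focus games for satisfiability and completeness of temporal logic. *LICS*, 2001.
7. T. S. Lyon and L. Zenger. Full version of [10]. arXiv:2606.03413, 2026.
8. B. Lellmann. Linear nested sequents, 2-sequents and hypersequents. *TABLEAUX*, 2015.
9. T. S. Lyon. Unraveling loops, recognizing cycles: cyclic nested sequents for (intuitionistic) Grzegorczyk logic. arXiv:2612.11111, 2026.
10. T. S. Lyon and L. Zenger. Non-wellfounded and cyclic proofs for LTL: a syntactic correspondence with linear nested sequents. *GandALF*, 2026. arXiv:2610.18798. See also [7].
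11. R. McNaughton. The loop complexity of pure-group events. *Information and Control* 11, 1967.
12. J. Mykkeltveit. A proof of Golomb's conjecture for the de Bruijn graph. *Journal of Combinatorial Theory, Series B* 13, 1972.
13. A. C. Yao and R. L. Rivest. k+1 heads are better than k. *Journal of the ACM* 25(2), 1978.
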